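# On Storing Random Patterns in Hopfield Nets with No Spurious States and Attraction Domains of Prescribed Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that, for some constant $\alpha>0$, up to $\alpha n$ random patterns can with high probability be stored in an $n$-neuron Hopfield net whose only stable states are the patterns and their negatives, each with an attraction radius linear in $n$. For up to a small constant times $n/\log n$ patterns, the sizes of the attraction domains under synchronous updating can in addition be prescribed at will, to within an inverse polynomial fraction of the state space.

## 1 Introduction

A Hopfield net [9] on $n$ neurons is given by a symmetric matrix $W=(w_{ij})$ with zero diagonal and a threshold vector $t$. In state $x\in\{-1,1\}^n$, neuron $i$ has the *field* $f_i(x)=\sum_j w_{ij}x_j-t_i$, and updating the neuron replaces $x_i$ by the sign of this field. The *synchronous* rule updates all the neurons together. An *asynchronous* rule updates them one by one, in any order in which each occurs infinitely often, and always leads to a *stable* state, one that no update changes. The *attraction domain* of a stable state is the set of states that converge to it under the synchronous rule.

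Suppose that patterns $u^1,\dots,u^m$, drawn independently and uniformly from $\{-1,1\}^n$, are to be stored. As with the classical storage rules, a pattern is stored together with its negative. We call the $2m$ vectors $\pm u^\mu$ the *memories*, and any other stable state *spurious*.

Floréen and Orponen [6] ask three things of an associative memory: stability of the patterns, few spurious states, and large attraction domains. They prove that the last two are hard to assess in a given net, since counting stable states is #P-complete and computing the size of a domain is NP-hard. Computing the attraction radius is hard as well [7]. Behind these results lies a more basic question. How good can a Hopfield net be by these measures, and can the three requirements be met together?

The standard rules meet them only in part. The outer product rule keeps about $n/(4\log n)$ random patterns stable [13], with a linear attraction radius [11], and at linear load it has energy barriers around the patterns [14]. However, it can create exponentially many spurious states [2, 11]. The projection rule keeps a linear number of patterns stable [10, 16, 17], but it too has spurious states. Known ways of removing such states change the model, by adding thermal noise [1] or by using general potential functions [5]. Constructions with very many robust memories [3, 8] use specially structured patterns. We have found no published construction that meets all three requirements for random patterns in the original model.

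We give such a construction. It uses no neurons besides the $n$ that carry the patterns, it has polynomially bounded integer weights, and it runs in randomized polynomial time. For suitable constants $\alpha,\rho>0$ and $2\le m\le\alpha n$, it has the following properties with high probability, that is, with probability tending to 1 as $n\to\infty$.

1. The stable states are exactly the $2m$ memories (Theorem 1). Hence every asynchronous computation ends in a memory.
2. Any $\rho n$ errors in a memory are corrected, under the synchronous rule and under every asynchronous rule. The synchronous rule also corrects random errors up to any rate $p_0<1/2$ fixed in advance; $\alpha$ and $\rho$ depend on $p_0$ (Theorem 2).
3. If $m\le\alpha_k n/\log n$, where $\alpha_k>0$ is a suitable constant, the relative sizes of the attraction domains can be made to match any given probability vector, with total error at most $n^{-k}$ (Theorem 3).

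No Hopfield net keeps more than $(2+o(1))n$ random patterns stable [4]. Thus the load and the radius in the first two results are optimal up to constant factors, and the load in the third is optimal up to a logarithmic factor.

The main obstacle is that the energy landscape must have saddles between the memories, and a net of binary neurons can get stuck near a saddle. We prevent this with two heavily weighted neurons, which cannot take the intermediate values that balancing on a saddle would require. The construction also uses several known ideas: the projection rule, Kashin's representations with small coefficients (see [12]), and the embedding of feedforward circuits in symmetric nets by decreasing weights (see [15]). Our random thresholds are a frozen version of the noise in [1], and our local estimates follow the methods of [11, 14].

## 2 Constructing the Net

By changing the signs of neurons we may assume that $u^1=\mathbf 1=(1,\dots,1)$. Nothing below depends on the convention for the sign of zero. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

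**Constants.** Fix $p_0<1/2$ and an integer $k\ge1$. We choose positive constants in the order
$$K,\ \varepsilon,\ \gamma,\ \ell,\ h,\ \eta .$$
The constant $K$ is large, and each of the others is small in terms of its predecessors. The value $\gamma<1/10$ is supplied by Lemma 3 below, and $h$ is also small in terms of $1-2p_0$. Put
$$\kappa=\ell^2,\qquad D=\frac1{4(1-2\gamma)},\qquad \Lambda=\frac{\gamma+\ell-2\kappa}{D\ell},\qquad \theta=\sqrt\eta,\qquad \alpha=\eta^2 .$$
Note that $\Lambda\to\infty$ and $\Lambda\kappa\to0$ as $\ell\to0$. We assume that $2\le m\le\alpha n$ and that $n$ is large.

The letter $C$ denotes absolute constants, independent of all these choices. In the construction and the proofs, $O(\eta)$ and $o(1)$ refer to the limit $\eta\to0$ with the earlier constants fixed. These bounds are uniform over states, neurons, $m$, and all sufficiently large $n$.

**Neurons.** Divide the neurons into

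- two blocks $A$ and $B$ of equal size $N\ge n/3$, which form the *core*;
- two *switches* $z_1,z_2$;
- $L$ *address neurons* $y_1,\dots,y_L$ and $2m$ *selectors* $v_1,\dots,v_{2m}$.

Here $L$ is $\lceil (k+2)\log_2n\rceil$ or one more, as parity requires. We use the name of a neuron outside the core also for its state.

Block $A$ holds the memories. Block $B$ copies a memory from $A$, but any mixture of memories makes it drive the core toward $\mathbf 1$ or $-\mathbf 1$. The switches ensure that this process cannot stop halfway. The remaining neurons decide where a typical initial state goes.

**Random choices.** For $i\in B$, choose $\tau_i$ independently and uniformly from $\{\tau:\gamma\le|\tau|\le1-\gamma\}$. Let $\varphi_i=-1$ if $|\tau_i|>1-\gamma-\ell/2$, and $\varphi_i=1$ otherwise. The *blank* state $d$ of the core consists of independent random signs on $A$, and of $d_i=\operatorname{sgn}\tau_i$ on $B$.

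For $P=A,B$, let $U_P$ be the matrix whose columns are $u^2,\dots,u^m$ restricted to $P$. Let $M_P$ be $U_P$ with the columns $\mathbf 1$ and $d$ added.

Let $\Gamma$ be an $N\times(m-1)$ matrix of independent standard Gaussians, and put
$$Y^0=\tfrac12\operatorname{sgn}\Gamma,\qquad Z^0=\tfrac32U_B+Y^0 .$$
The entries of $Z^0$ are independent and uniform on $\{\pm1,\pm2\}$. Denote the rows of $U_A$ and $Z^0$ by $\xi^0_i$ and $\zeta_i^0$. Let $Y^1$ be $\Gamma/\theta$ with its entries clipped to $[-\frac12,\frac12]$. Obtain $Y$ by replacing each column of $Y^1$ with the nearest point of the polytope
$$\mathcal K=\{g\in[-\tfrac12,\tfrac12]^N: M_B^Tg=0\}.$$

**Lemma 1** *With high probability the following hold.*

*(a) $\|M_P^TM_P/N-I\|\le C\eta$ for $P=A,B$. Also $|U_B^T\varphi|\le C\eta N$ and $\|Z^0\|\le1.6\sqrt N$.*

*(b) For every open or closed halfspace, the fraction of the rows of $M_A$ that lie in it is within $C\eta$ of its expectation. The same holds for the rows of $M_B$ extended by $\zeta_i^0$ and $\tau_i$.*

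*(c) Every $g\in\{0,\pm1\}^N$ with $\sigma N$ nonzero entries satisfies $|U_A^Tg|^2\le CN^2\sigma(\eta^2+\sigma\log(e/\sigma))$.*

*(d) For every $g\in\mathbb R^{m+1}$ there is a linear form in $x_B$, with coefficients at most $20|g|/N$ in absolute value, whose values at $u^1,\dots,u^m,d$ are the entries of $g$.*

*(e) $\|Y-Y^0\|\le o(1)\sqrt N$.*

*Proof.* We use two standard facts about $N$ independent, identically distributed vectors of dimension at most $C\eta^2N$. If their subgaussian norm is bounded, then with high probability their empirical second moment matrix is within $C\eta$ of its expectation in operator norm [18, Remark 5.40]. This gives (a). For any distribution, the expected maximum over halfspaces of the difference between frequency and probability is at most $C\eta$ [19, Theorem 8.3.23]. Together with the bounded differences inequality, this gives (b).

For (c), a sum $S$ of $s$ random signs has $\mathbb E\exp(S^2/4s)\le\sqrt2$. So for fixed $g$ with $s=\sigma N$ nonzero entries,
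$$\Pr(|U_A^Tg|^2\ge4s\lambda)\le2^{m/2}e^{-\lambda}.$$
Take $\lambda=s\log(2e/\sigma)+2\eta^2n$, and sum over the at most $(2e/\sigma)^s$ choices of $g$ and over $s$.

For (d), the Paley–Zygmund inequality gives, for independent random signs $\epsilon_j$ and any vector $c$,
$$\Pr\Big(\Big|\sum_j c_j\epsilon_j\Big|\ge|c|/2\Big)\ge3/16. \tag{1}$$
Fixing one of the signs does not change this probability. By (b), therefore, $\|M_Bc\|_1\ge N|c|/20$ for all $c$. The image of $[-1,1]^N$ under $M_B^T/N$ has support function $\|M_Bc\|_1/N$, so it contains the ball of radius $1/20$. This is (d).

For (e), condition on a matrix $M_B$ satisfying (d). Given $g\in[-\frac12,\frac12]^N$, there is a $g'$ with $M_B^Tg'=M_B^Tg$ and $\|g'\|_\infty\le\lambda:=20|M_B^Tg|/N$. The point $(g-g')/(1+2\lambda)$ lies in $\mathcal K$, within distance $2\lambda\sqrt N$ of $g$. It follows that each column of $Y-Y^1$ has expected squared norm at most $Cm$. These columns are independent and symmetrically distributed, so $\mathbb E|(Y-Y^1)c|^2\le Cm$ for every unit vector $c$.

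Projection onto a convex set is nonexpansive, so $|(Y-Y^1)c|$ is a $(2/\theta)$-Lipschitz function of $\Gamma$. Gaussian concentration and a union bound over a $\frac12$-net of at most $5^m$ unit vectors give $\|Y-Y^1\|\le C\eta\sqrt N/\theta$. Finally, $Y^1-Y^0$ has independent, bounded, symmetric entries of variance at most $C\theta$. By the first fact above, its norm is at most $C\sqrt{\theta N}$. $\square$

From now on we assume (a)–(e).

**Overlaps.** Obtain $V_P$ by projecting the columns of $U_P$ onto the orthogonal complement of $\mathbf 1$ and $d$. By (a), each row moves by at most $C\eta$. Put $Z=\frac32V_B+Y$, and denote the rows of $V_A$ and $Z$ by $\xi_i$ and $\zeta_i$. Then
$$|\xi_i-\xi_i^0|\le C\eta,\qquad \|Z-Z^0\|\le o(1)\sqrt N,\qquad 1-C\eta\le u_i^\mu Z_{i\mu}\le3. \tag{2}$$
Both $V_A$ and $Z$ have norm at most $2\sqrt N$. Hence, for every vector $g$ and every $\lambda>0$,
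$$\#\{i\in A:|\xi_i\cdot g|\ge\lambda\},\ \ \#\{i\in B:|\zeta_i\cdot g|\ge\lambda\}\ \le\ 4N|g|^2/\lambda^2. \tag{3}$$

The symmetric matrices $G=V_A^TV_A/N$ and $H=\frac32V_B^TV_B/N$ are within $C\eta$ of $I$ and $\frac32I$. Define the following linear functions of the state:
$$a=G^{-1}V_A^Tx_A/N,\qquad q=Z^Tx_B/N,\qquad c=a+hG^{-1}(q-Ha),$$
$$s_P=\frac1N\sum_{i\in P}x_i,\qquad r_P=\frac1N\sum_{i\in P}d_ix_i .$$
Always $|a|\le1+o(1)$ and $|q|,|c|\le2$. At $u^\mu$ with $\mu\ge2$ we have exactly $a=c=e_\mu$ and $q=He_\mu$, where $e_\mu$ is the coordinate vector of column $\mu$, and $s_P,r_P=O(\eta)$. Moreover, $a=0$ if $x_A$ is $\pm\mathbf 1$ or $d$, and $q=0$ if $x_B$ is $\pm\mathbf 1$ or $d$.

**The large weights.** The switches respond to
$$F_1=\frac\theta4s_A+2h\kappa s_B+E_1+\frac\eta{\sqrt m},\qquad F_2=\frac{h\kappa}N\,\varphi\cdot x_B+E_2 .$$
Here $E_j$ is a linear form in $x_B$ given by Lemma 1(d). We choose it so that $E_j(\mathbf 1)=0$, and so that the linear part of $F_j$ equals $0$ at $d$ and $2\eta u^\mu_{z_j}/\sqrt m$ at $u^\mu$ for $\mu\ge2$. By (a), the required values of $E_j$ form a vector of norm at most $C\eta$. So its coefficients are at most $C\eta/N$. Set
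$$\begin{aligned}\Phi_0={}&\tfrac12a^T(G-hH)a+h\,a\cdot q+Ks_A\,(s_B-s_B(d))+h\Big(\frac{\tau\cdot x_B}N+\frac\Lambda2s_B^2\Big)\\&+\theta\Big(r_A-\frac{r_A^2}2-\frac{s_A}4\Big)+z_1F_1+z_2F_2 .\end{aligned}$$

**The small weights.** List the memories as $w^1,\dots,w^{2m}$, and put $w^0=d$. Let $(\pi_1,\dots,\pi_{2m})$ be a probability vector; its choice matters only in Theorem 3. Put
$$T_j=\lfloor2^L(\pi_1+\dots+\pi_{j-1})\rfloor,\qquad j=1,\dots,2m+1 .$$
For each address neuron or selector $v$, Lemma 1(d) gives a linear form $E_v$ in $x_B$ with $E_v(u^\mu)=u^\mu_v$ for all $\mu$ and $E_v(d)=0$. Its coefficients are at most $20\sqrt m/N$.

Write $\bar v=(1+v)/2$ and $R=\sum_l2^{l-1}\bar y_l$. Fix distinct neurons $i_1,\dots,i_L\in B$, and set
$$\begin{aligned}\Phi_1={}&\omega_1\sum_l\bar y_l\,\big[x_{i_l}+2E_{y_l}\big]\\&+\omega_2\sum_j\bar v_j\,\big[R-T_j+\tfrac12+2^{L+1}(r_B-1)+2^{L+3}E_{v_j}\big]\\&+\omega_3\sum_{i\in A}x_i\Big[d_i+\sum_j\bar v_j(w_i^j-w_i^{j-1})\Big].\end{aligned}$$
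We take $\omega_1\gg\omega_2\gg\omega_3$ to be fixed negative powers of $n$ with two properties. First, $\Phi_1$ and all the quantities $N\partial\Phi_1/\partial x_i$ are at most $n^{-3}$ in absolute value. Second, the derivative of $\Phi_1$ with respect to an address neuron or selector has the sign of that neuron's own bracket, with an inverse polynomial margin, whenever the bracket has absolute value at least $\frac12$.

**The net.** Let $\delta_i=N\partial^2\Phi_0/\partial x_i^2$, and put
$$\Phi=\Phi_0+\Phi_1-\frac1{2N}\sum_{i\in A\cup B}\delta_i(x_i-d_i)^2 .$$
This is a quadratic polynomial with no squared variables. The fields $f_i=N\partial\Phi/\partial x_i$ therefore define a Hopfield net, and no asynchronous update decreases $\Phi$. Differentiating gives
$$f_i=\xi_i\cdot c+b+\theta(1-r_A)d_i-\delta_i(x_i-d_i)\pm n^{-2}\qquad(i\in A), \tag{4}$$
$$f_i/h=\zeta_i\cdot a+\tau_i+\beta+\kappa z_2\varphi_i+o(1)\qquad(i\in B), \tag{5}$$
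and $f_{z_j}=NF_j\pm n^{-2}$. Here $\pm n^{-2}$ denotes an error of at most that size, and
$$b=K(s_B-s_B(d))+\frac\theta4(z_1-1),\qquad \beta=\Lambda s_B+\frac Khs_A+2\kappa z_1 .$$
For $i\in A$ we have $N\delta_i=\xi_i^TG^{-1}(G-hH)G^{-1}\xi_i-\theta$, so $1/(10N)\le\delta_i\le C\eta^2$.

If the core is blank and $z_1=1$, then all the large contributions to (4) vanish exactly, and
$$f_i=N\omega_3\Big[d_i+\sum_j\bar v_j(w_i^j-w_i^{j-1})\Big]\qquad(i\in A). \tag{6}$$

All the arguments below tolerate a further error in every field, provided it is a sufficiently small inverse power of $n$. The weights and thresholds may therefore be rounded and scaled to polynomially bounded integers. Computing them to this accuracy requires only sampling, linear algebra, and linear and convex quadratic programming, and takes polynomial time.

## 3 Eliminating Spurious Stable States

We first study the net near a memory. When a state $x$ is compared with a reference state $w$, we write $\sigma_A$ and $\sigma_B$ for the fractions of $A$ and $B$ on which the two differ. Lemma 1(c), (2) and the bound on $\|Z\|$ give
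$$\begin{gathered}|a-a(w)|^2\le C\sigma_A\big(\eta^2+\sigma_A\log(e/\sigma_A)\big),\qquad |q-q(w)|^2\le C\sigma_B,\\ |c-c(w)|^2\le C|a-a(w)|^2+Ch^2\sigma_B .\end{gathered} \tag{7}$$

Let $w\ne\pm\mathbf 1$ be a memory, and let $\sigma_P'$ be the fraction of $i\in P$ with $w_if_i(x)\le0$. From (2)–(5) and (7) we obtain two implications:
$$|b|\le\tfrac14\ \Longrightarrow\ w_if_i\ge\tfrac12+w_i\xi_i\cdot(c-c(w))\text{ on }A,\quad \sigma_A'\le C|a-a(w)|^2+Ch^2\sigma_B; \tag{8}$$
$$|\beta|\le\tfrac\gamma4\ \Longrightarrow\ w_if_i/h\ge\tfrac\gamma2+w_i\zeta_i\cdot(a-a(w))\text{ on }B,\quad \sigma_B'\le C|a-a(w)|^2/\gamma^2. \tag{9}$$

**Lemma 2** *Every memory $w$ is stable. Every state with $\sigma_A+\sigma_B\le h^{3/2}$ relative to $w$ converges to $w$ in $O(\log n)$ synchronous steps.*

*Proof.* If $w\ne\pm\mathbf 1$, then
$$|b|\le2Kh^{3/2}+o(1),\qquad |\beta|\le2\Lambda h^{3/2}+2K\sqrt h+2\kappa+o(1),$$
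so (8) and (9) apply. If $w=\pm\mathbf 1$, their conclusions hold too, because $a(w)=c(w)=0$, $w_ib\ge1$ and $w_i\beta\ge2$. In either case (7) gives $\sigma_A'+\sigma_B'\le(\sigma_A+\sigma_B)/2$. So the core agrees with $w$ after $O(\log n)$ steps and stays so, whatever the other neurons do.

When the core agrees with $w$, each $F_j$ has the sign $w_{z_j}$ and absolute value at least $\eta/\sqrt m$. For $w\neq\pm\mathbf 1$ this is by the choice of $E_j$, and for $w=\pm\mathbf 1$ the terms containing $h\kappa$ dominate. The bracket of an address neuron or selector $v$ is dominated by the term containing $E_v=w_v$. Hence all the remaining neurons take their values in $w$. $\square$

To locate an arbitrary stable state we need a fact about random sums.

**Lemma 3** *For every $\varepsilon>0$ there is a $\gamma\in(0,1/10)$ with the following property. Let $a$ be a vector of any dimension with $|a|\le1+\gamma$, and let $X=\sum_\mu a_\mu\chi_\mu$, where the $\chi_\mu$ are independent and uniform on $\{\pm1,\pm2\}$. If $\Pr(\gamma\le|X|\le1-\gamma)<\gamma$, then $a$ is within $\varepsilon$ of $0$ or of some $\pm e_\mu$.*

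*Proof.* Otherwise take a sequence of counterexamples with $\gamma\to0$. We may assume that their coordinates are nonnegative and nonincreasing. Passing to a subsequence, they converge coordinatewise to a sequence $a$, and their squared norms converge to $|a|^2+\lambda\in[\varepsilon^2,1]$ for some $\lambda\ge0$. We have $a_1<1$, since the counterexamples stay away from $e_1$.

The coordinates beyond the $J$th are uniformly at most $2/\sqrt J$. By Lindeberg's theorem, the sums therefore converge in distribution to $X=\sum a_\mu\chi_\mu+X'$, where $X'$ is an independent centered Gaussian of variance $5\lambda/2$. The hypothesis implies that $\Pr(0<|X|<1)=0$. Hence $\lambda=0$, and so $a_1>0$.

The support of $X$ contains $S=a_1-a_2+a_3-\cdots\in[0,a_1]$. Taking $\chi_1=2$ shows that it also contains $S+a_1$. One of these two numbers lies in $(0,1)$, a contradiction. $\square$

**Lemma 4** *Let $x\ne\pm\mathbf 1$ be stable. Then $-o(1)\le z_1s_B\le2K/\Lambda$ and $|s_A|\le2h$, and $a$ is within $\varepsilon$ of $0$ or of some $\pm e_\mu$.*

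*Proof.* We first show that neither block leans against the first switch:
$$z_1s_A\ge-o(1),\qquad z_1s_B\ge-o(1). \tag{10}$$
Stability of $z_1$ gives $z_1(\theta s_A/4+2h\kappa s_B)\ge-O(\eta)$, which implies the second inequality. Suppose that $z_1s_A<-\eta^{1/4}$. Then $z_1s_B\ge2\eta^{3/4}$, and so $z_1b\ge\eta^{3/4}$. By (2) and (4),
$$f_i=\big(\xi_i^0\cdot c+\theta(1-r_A)d_i\big)+b+O(\eta)\qquad(i\in A).$$
By symmetry and Lemma 1(b), $z_1$ times the first term is nonnegative on at least a fraction $\frac12-C\eta$ of $A$. All these neurons have state $z_1$. Thus $z_1s_A\ge-C\eta$, a contradiction. This proves (10).

Assume now that $z_1=1$; the other case is the mirror image.

Suppose that $\beta\ge K$, and compare $x$ with $\mathbf 1$. A neuron of $B$ in state $-1$ has $|\zeta_i\cdot a|\ge K-2$. By (3) and (7), $\sigma_B\le C\sigma_A/K^2$. Thus $s_B\ge\frac12$ and $b\ge K/3$, and the same argument on $A$ gives $\sigma_A\le C(\sigma_A+\sigma_B)/K^2$. As $K$ is large, $\sigma_A=\sigma_B=0$. Then $x=\mathbf 1$ by Lemma 2, contrary to assumption.

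So $\beta<K$, and (10) gives the claimed bounds on $s_A$ and $s_B$. It also shows that $\beta'=\Lambda s_B+\kappa/2$ lies in $[\kappa/4,K]$. By (2), (5) and (10), all but a fraction $o(1)$ of $B$ satisfies
$$f_i/h>\zeta_i^0\cdot a+\tau_i+\beta' .$$
Let $X$ be as in Lemma 3, and let $\tau$ be an independent variable distributed as the $\tau_i$. By Lemma 1(b) and symmetry,
$$\beta'/\Lambda\ \ge\ s_B\ \ge\ \Pr(|X+\tau|\le\beta')-o(1).$$
Given any value of $X$ with $\gamma\le|X|\le1-\gamma$, the event on the right has probability at least $\frac12\min(\beta',\frac14)\ge\beta'/(8K)$. Therefore
$$\Pr(\gamma\le|X|\le1-\gamma)\le8K/\Lambda+o(1)<\gamma,$$
and Lemma 3 applies. $\square$

Two cases remain. In the first, block $A$ is near a memory, while block $B$ may be partway toward $\pm\mathbf 1$. This is where the second switch is needed.

**Lemma 5** *If $x$ is stable and $|a-a(w)|\le\varepsilon$ for a memory $w\ne\pm\mathbf 1$, then $x=w$.*

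*Proof.* Again assume $z_1=1$, the other case being the mirror image. We have $1-2\sigma_A=a(w)\cdot Ga+O(\eta)$, so $\sigma_A\le\varepsilon$. Lemma 4 gives $|b|\le\frac14$. Since $\sigma_A\le\sigma_A'$ at a stable state and $\varepsilon$ is small, (7) and (8) yield
$$\sigma_A\le Ch^2,\qquad |a-a(w)|\le Ch,\qquad |s_A|/h\le Ch+o(1).$$

In this proof, $\approx$ denotes equality up to an error that can be made arbitrarily small by choosing first $h$ and then $\eta$ small. Put $\psi=\Lambda s_B+2\kappa-\gamma$. By the definition of $\Lambda$,
$$\psi-\ell=\Lambda(s_B-D\ell). \tag{11}$$
By (2), (3) and (5), all but a fraction $\approx0$ of $B$ satisfies
$$f_i/h\approx\zeta_i^0\cdot a(w)+\tau_i+\gamma+\psi+\kappa z_2\varphi_i .$$
We disregard the exceptional neurons. The others are of three kinds.

1. Those with $w_i=1$ have positive fields, and so agree with $w$.
2. Those with $\zeta_i^0\cdot a(w)=-1$ and $\tau_i>0$ have $f_i/h\approx\psi+\kappa z_2\varphi_i-g_i$, where $g_i=1-\gamma-\tau_i\in[0,1-2\gamma]$. Here $\varphi_i=-1$ exactly when $g_i<\ell/2$.
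3. The rest have $w_i=-1$, and agree with $w$ if $\psi<\frac12$.

By Lemma 1(b), the neurons of the second kind with $g_i$ in a subinterval of length $\lambda$ form a fraction $\approx D\lambda/2$ of $B$. (They are described by a slab in the variable $3\zeta_i^0\cdot a(w)+\tau_i$.) When they disagree with $w$, they add $\approx D\lambda$ to $s_B$. In particular, $\psi\ge\frac12$ would give $s_B>1/10$, contrary to Lemma 4. So $\psi<\frac12$.

Suppose that $\psi>3\ell/4$. Then all the neurons of the second kind with $\varphi_i=-1$ disagree with $w$. Hence
$$s_B\approx D(\psi+\kappa z_2),\qquad \varphi\cdot x_B/N\approx s_B-D\ell .$$
Substituting (11) into the first relation gives
$$s_B-D\ell\approx-\frac{D\kappa}{D\Lambda-1}\,z_2 .$$
Since $D\Lambda>1$, the field of $z_2$ has the sign opposite to $z_2$. This contradicts stability.

So $\psi\le3\ell/4$, and then $s_B\le7D\ell/8$. By (11), $\psi\le\ell-\gamma/8<-2\kappa$. Now the neurons of the second kind also agree with $w$, so $s_B\approx0$ and $|\beta|\le\gamma/4$. By (9), $\sigma_B\le Ch^2/\gamma^2$. Hence $\sigma_A+\sigma_B\le h^{3/2}$, and $x=w$ by Lemma 2. $\square$

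In the second case the fields on $A$ may be very small, so the estimates must hold at every scale.

**Lemma 6** *If $x\neq\pm\mathbf 1$ is stable and $|a|\le\varepsilon$, then the core is blank and $z_1=1$.*

*Proof.* Compare $x$ with $d$. Put $\nu=n^{-2}$ and $\vartheta=\theta(1-r_A)=2\theta\sigma_A$. For $i\in A$, put $g_i=\xi_i\cdot c+b+\vartheta d_i$. By (4) and the lower bound on $\delta_i$,
$$x_ig_i\ge-\nu\ \text{ if }x_i=d_i,\qquad x_ig_i>\nu\ \text{ if }x_i\ne d_i. \tag{12}$$
By (1), (2) and Lemma 1(b), for each pair of signs $\epsilon,\epsilon'$,
$$\#\{i\in A: d_i=\epsilon,\ \ \epsilon'\xi_i\cdot c\ge|c|/3\}\ge N/25. \tag{13}$$

Let $M$ be the average of $|g_i|$ over $A$. The columns of $V_A$ are orthogonal to $\mathbf 1$ and $d$. Averaging $g_i$ and $d_ig_i$ therefore shows that $\max(|b|,\vartheta)\le(1+o(1))M$. By (13), it follows that $|c|\le CM$. On the other hand, $|s_A|\le\varepsilon$ by Lemma 4, so (12) gives
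$$M\le Ga\cdot c+bs_A+\vartheta r_A+2\nu\le C\varepsilon M+\vartheta(1-2\sigma_A)+2\nu. \tag{14}$$
Consequently
$$|b|,\ |c|\le C(\theta\sigma_A+\nu). \tag{15}$$

We claim that
$$\sigma_A\le2|a|,\qquad |a|^2\le Ch^2\sigma_B. \tag{16}$$
This is trivial if $\sigma_A=0$, since then $a=0$. Otherwise $\sigma_A\ge1/N$, so $\nu=o(1)\vartheta$. Then (14) and $\vartheta\le(1+o(1))M$ give $\sigma_A\le C\varepsilon<1/25$.

Consider any $i\in A$ with $x_i\ne d_i$. By (13), there is a $j\in A$ with $x_j=d_j=d_i$ and $-d_i\xi_j\cdot c\ge|c|/3$. By (12), $-d_ig_i>\nu\ge-d_ig_j$. Hence $-d_i\xi_i\cdot c>|c|/3$, and in particular $c\ne0$. Summing over all such $i$,
$$Ga\cdot c=\frac1N\sum_{i\in A}(x_i-d_i)\,\xi_i\cdot c>\tfrac23\sigma_A|c| .$$
So $\sigma_A\le2|a|$, and (15) gives $|c|\le C\theta|a|$. By the definition of $c$, we then have $|a|\le Ch|q|$. Together with (7), this proves (16).

Now consider $B$. By (15), $s_B-s_B(d)=o(1)$. So the disagreements with $d$ in the two directions are equally numerous, up to $o(1)N$. A disagreeing neuron with $d_i\beta\ge0$ has $|\zeta_i\cdot a|\ge\gamma/2$, by (5). Thus (3) and (16) give
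$$\sigma_B\le Ch^2\sigma_B/\gamma^2+o(1).$$
Hence $\sigma_B=o(1)$, and $\sigma_A=o(1)$ by (16). It follows that $|\beta|\le2\kappa+o(1)$.

But now *every* disagreeing neuron of $B$ has $|\zeta_i\cdot a|\ge\gamma/2$, so the last display holds without the term $o(1)$. Therefore $\sigma_B=0$, and $\sigma_A=0$ by (16). Finally, (15) gives $|b|\le C\nu$, which forces $z_1=1$. $\square$

**Theorem 1** *There are a constant $\alpha>0$ and a randomized polynomial time algorithm with the following property. Given $m$ independent, uniformly random patterns in $\{-1,1\}^n$, where $2\le m\le\alpha n$, it produces with high probability an $n$-neuron Hopfield net with polynomially bounded integer weights whose stable states are exactly $\pm u^1,\dots,\pm u^m$.*

*Proof.* The memories are stable by Lemma 2. By Lemmas 4, 5 and 6, any other stable state has a blank core and $z_1=1$. The bracket of selector $v_j$ is then $R-T_j+\frac12$, so $\bar v_j=1$ exactly when $T_j\le R$.

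Let $J$ satisfy $T_J\le R<T_{J+1}$. The sum in (6) telescopes, and $f_i=N\omega_3w_i^J$ on $A$. Since $r_A(w^J)=O(\eta)$, some $i\in A$ has $w_i^J\ne d_i$. That neuron is unstable, a contradiction. $\square$

## 4 Prescribing Sizes of Attraction Domains

We now turn to the attraction domains of the same net. We first show that each contains a ball of linear radius, and also most heavily distorted versions of its memory.

**Theorem 2** *For every $p_0<1/2$ there are $\alpha,\rho>0$ such that, for $2\le m\le\alpha n$ random patterns, the net of Theorem 1 has with high probability the following properties for every memory $w$.*

*(i) Every state within Hamming distance $\rho n$ of $w$ converges to $w$ under every asynchronous rule, and in $O(\log n)$ steps under the synchronous rule.*

*(ii) If each bit of $w$ is flipped independently with probability $p\le p_0$, the resulting state converges synchronously to $w$ with probability $1-e^{-\Omega(n)}$.*

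*Proof.* (i) We choose $\rho$ small in terms of $h$ and the earlier constants, and independently of $\eta$. The synchronous case is then Lemma 2. An asynchronous computation never decreases $\Phi$, and by Theorem 1 it ends in a memory. So it suffices to show that it stays away from the other memories.

Let $w=\pm\mathbf 1$. We have $|\Phi-Ks_As_B|\le C$ at all states, and initially $s_As_B\ge0.9$. As $K$ is large, $s_As_B$ stays above $\frac12$. So $s_A$ keeps its sign and $|s_A|>\frac12$ throughout, and the computation ends in $w$.

Let $w\ne\pm\mathbf 1$, and consider a state $x$ with $\sigma_A+\sigma_B\le h^{3/2}$. Since $\Phi$ is quadratic and $w$ is stable,
$$\Phi(w)-\Phi(x)=\frac1N\sum_{i:\,x_i\ne w_i}w_i\big(f_i(w)+f_i(x)\big)\ \ge\ \frac1N\sum_{i:\,x_i\ne w_i}w_if_i(x).$$
Over the disagreeing neurons of $A$, the vectors $w_i\xi_i/N$ sum to $-\frac12G(a-a(w))$. Over those of $B$, the vectors $w_i\zeta_i/N$ sum to $-\frac12(q-q(w))$. The neurons outside the core contribute at least $-6h\kappa\sigma_B-o(1)$. Thus (7)–(9) give
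$$\begin{aligned}\Phi(w)-\Phi(x)&\ge\tfrac12\sigma_A+\tfrac12h\gamma\sigma_B-C|a-a(w)|^2-(Ch^2+6h\kappa)\sigma_B-o(1)\\&\ge\tfrac14h\gamma(\sigma_A+\sigma_B)-o(1).\end{aligned}$$
At the initial state, the definition of $\Phi$ and (7) give $\Phi(w)-\Phi(x)\le CK\sqrt\rho+o(1)$. If $CK\sqrt\rho<\gamma h^{5/2}/8$, the computation cannot reach the boundary of the region $\sigma_A+\sigma_B\le h^{3/2}$. It therefore ends in $w$.

(ii) Put $\lambda=1-2p\ge1-2p_0$. By Hoeffding's inequality and a net of at most $5^m$ unit vectors, each of $a,q,c,s_A,s_B$ is initially within $O(\eta)$ of $\lambda$ times its value at $w$, except with probability $e^{-\Omega(n)}$.

If $w=\pm\mathbf 1$, then $a,c=o(1)$, $w_ib\ge\lambda$ and $w_i\beta\ge2$. By (3), one step leads to $\sigma_A+\sigma_B=o(1)$, and Lemma 2 applies.

Otherwise $b=o(1)$, so one step leads to $\sigma_A=o(1)$ by (3) and (4). Also $|\beta|\le2\kappa+o(1)$ initially. The $\tau_i$ have a symmetric density bounded by 1, so (2), (5) and Lemma 1(b) give $|s_B|\le C\kappa$ after this step. The new state therefore has $|b|\le\frac14$ and
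$$|\beta|\le C\Lambda\kappa+2\kappa+o(1)\le\gamma/4 .$$
By (8) and (9), a second step leads to $\sigma_A+\sigma_B\le Ch^2+o(1)$, and Lemma 2 applies again. $\square$

A typical state is nearly orthogonal to all the memories, so Theorem 2 says nothing about it. We show that such a state makes the core blank in one step. The large weights then cancel on $A$, and the small weights are free to write any memory there.

**Theorem 3** *For every $p_0<1/2$ and $k\ge1$ there is an $\alpha_k>0$ such that the following holds with high probability for $2\le m\le\alpha_kn/\log n$ random patterns. For every probability vector $(\pi_1,\dots,\pi_{2m})$, the net constructed from it has the properties in Theorems 1 and 2, and the synchronous attraction domains $\mathcal D_j$ of the memories $w^j$ satisfy*
$$\sum_{j=1}^{2m}\left|\frac{\#\mathcal D_j}{2^n}-\pi_j\right|\le n^{-k}.$$

*Proof.* The event in Lemma 1 does not depend on $\pi$, so Theorems 1 and 2 hold for all $\pi$ at once. Consider the following linear forms:

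- $\xi_i\cdot c$ for $i\in A$, and $\zeta_i\cdot a$ for $i\in B$;
- $s_A$, $s_B$, $r_A$ and $r_B$;
- $E_v$ for each address neuron and selector $v$;
- $\sqrt m$ times the linear part of $F_1$.

There are at most $2n$ of them, and each has a coefficient vector of norm at most $C\sqrt{m/n}$. Call a state *typical* if all of them are at most $\eta/2$ in absolute value. By Hoeffding's inequality, the fraction of states that are not typical is at most $4n\exp(-\eta^2n/(Cm))$. This is at most $n^{-k-1}$ if $\alpha_k$ is small.

Start from a typical state $x$. Put $R_0=\sum_l2^{l-1}(1+x_{i_l})/2$, and let $J$ satisfy $T_J\le R_0<T_{J+1}$. We follow the computation.

1. In the initial state, $|b|\le\theta/2+O(\eta)$ and $|\beta|\le2\kappa+o(1)$. So $\theta d_i$ dominates (4), and $\tau_i$ dominates (5). Also $F_1\ge\eta/(2\sqrt m)$, and the term $2^{L+1}(r_B-1)$ dominates the bracket of each selector. After the first step the core is blank, $z_1=1$, all $\bar v_j=0$, and $R=R_0$.
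2. Whenever the core is blank, the next step leaves $B$ blank and sets $z_1=1$. In the second step $A$ also stays blank, by (6). The selectors become $\bar v_j=1$ for $j\le J$ and $\bar v_j=0$ for $j>J$.
3. In the third step, (6) sets $x_A$ equal to $w^J$ on $A$.

If $w^J\ne\pm\mathbf 1$, we now have $a=a(w^J)$, $b=0$ and $|\beta|\le\gamma/4$. By (8) and (9), the fourth step leads to $\sigma_A+\sigma_B\le Ch^2$ relative to $w^J$.

If $w^J=\pm\mathbf 1$, we have $a=c=0$, $b=0$, and $\beta$ within 1 of $\pm K/h$. So the fourth step makes $A$ blank and sets $B$ to $w^J$. Then $a=c=0$, $b=\pm K+o(1)$, and $\beta$ is within 1 of $\pm\Lambda$. So the fifth step sets the whole core to $w^J$.

In both cases $x\in\mathcal D_J$ by Lemma 2. For a uniformly random state, $R_0$ is uniform on $\{0,\dots,2^L-1\}$, so $\Pr(J=j)$ is within $2^{-L}$ of $\pi_j$. The sum in the statement is therefore at most $2m2^{-L}+2n^{-k-1}\le n^{-k}$. $\square$

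The domains are disjoint, so the smallest of them never has more than $2^n/(2m)$ states. This bound is asymptotically attained.

**Corollary 1** *There are constants $\alpha',\rho>0$ such that $m$ random patterns, where $2\le m\le\alpha'n/\log n$, can with high probability be stored in an $n$-neuron Hopfield net with the following properties. Its stable states are exactly the $2m$ memories. Each attracts all states within distance $\rho n$, and each has a synchronous attraction domain of size $(1+O(1/n))\,2^n/(2m)$.*

*Proof.* Apply Theorem 3 with $k=2$ and $\pi_j=1/(2m)$. $\square$

## 5 Conclusion

We have shown that a Hopfield net can store a linear number of random patterns, each with a linear attraction radius, and have no stable states other than the patterns and their negatives. At loads up to a small constant times $n/\log n$, the sizes of the synchronous attraction domains can also be chosen freely, up to an inverse polynomial fraction of the state space. For random patterns, the two quantities shown in [6] to be hard to compute for a given net can thus be fixed in advance by its designer.

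Our constants are very small, and the storage rule is not local. The largest load compatible with Theorems 1 and 2 remains to be determined. We have not proved Theorem 3 at linear load, where a typical state no longer makes the core exactly blank in one step. Nor have we proved a version of it for asynchronous updating.
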